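# How Often Must One Switch? The Minimax Error of Every Spectral–Sign Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** `LionMuon` interleaves spectral and sign steps with a fixed period, whereas many hybrid optimizers switch once. We ask how much the order of the steps matters. We view a schedule as a word in two letters, $\mathsf M$ for a spectral step and $\mathsf L$ for an entrywise step, and allow any update rule with the corresponding symmetry. For convex objectives that are smooth in both norms, we determine the minimax error of every word in high dimension, up to one logarithmic factor. The error is set by the periodic words $(\mathsf M\mathsf L^q)^k$ and $(\mathsf M^p\mathsf L)^k$ that the schedule contains as subsequences. When the two geometries are balanced, $T\le m/80$ steps with $S$ switches on an $m\times n$ matrix, $m\le n$, give normalized error $\tilde\Theta(\min\{1/(S+1),\,m/T^2\})$. In particular, the same steps can give error $O(1/T)$ when interleaved and $\Omega(1/\log T)$ when sorted. In polynomially larger dimension, the lower bound also holds for all randomized methods with norm-bounded steps.

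## 1 Introduction

Many optimizers for weight matrices belong to one of two families. Spectral methods, such as `Muon` (Jordan et al., 2024), act on singular values. Entrywise methods, such as `Lion` (Chen et al., 2023) and `Adam`, act on entries. The basic step of each family calls a linear minimization oracle (LMO), over a spectral-norm ball in the first case and over a cube in the second. The spectral step costs more, in both arithmetic and communication.

Bolatov et al. (2026) combine the two families in `LionMuon`, which follows each `Muon` step by $P-1$ `Lion` steps, and report a lower loss than with either method alone. Their bound depends on the schedule through averages over a period. It does not say whether interleaving is needed, and they leave the best period to experiment. The same spectral steps could be spent at the start of the run, in a few bursts, or when an adaptive test asks for them. This leads to the question:

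> *Given any sequence of spectral and entrywise steps, what is the best error that a method following this sequence can guarantee?*

We answer it for smooth convex objectives in high dimension.

**Contributions.**

- A formula for the minimax error of every schedule, tight up to a factor $\log(T+1)$ (Theorem 1). When the entrywise geometry is at least as hard as the spectral one, the dependence on the dimension is tight too.
- A tradeoff between switches and steps (Corollary 1). In the balanced case, accuracy $\varepsilon$ takes either $\tilde\Omega(1/\varepsilon)$ switches or as many steps as Euclidean accelerated gradient descent, up to the logarithm.
- A periodic word that every fast schedule must contain (Corollary 2). Its period is determined by the smoothness constants, and a variant of `LionMuon` attains the optimal error on it (Theorem 2).
- Lower bounds in two models: symmetric updates of any size with adaptive schedules (Theorem 3), and randomized updates of bounded size with no symmetry (Theorem 4).

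## 2 Related work

**Optimizer switching.** `SWATS` (Keskar and Socher, 2017) switches once from `Adam` to `SGD`, and Shen et al. (2026) study two-stage runs from `Muon` to `AdamW`. Bolatov et al. (2026) prove nonconvex stochastic upper bounds for periodic schedules. Naganuma et al. (2026) prove stationarity under arbitrary switching between sign and spectral descent. We know of no earlier lower bound that depends on the order of these steps.

**Combining geometries.** Kravatskiy et al. (2025) observe that a sum of LMOs is the LMO of the Minkowski sum of the balls, and this sum appears in our assumptions. Martínez-Rubio and Orabona (2026) match the best rate among several single geometries. Block Frank–Wolfe methods may update an expensive block only once in $K$ iterations, at rate $O(K/t)$ (Braun et al., 2024). As in that work, we control the stale block by co-coercivity. In our bound the period multiplies only that block's constant, in the spirit of gradient sliding (Lan, 2016).

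**Lower bounds.** Guzmán and Nemirovski (2015) prove the rate $\tilde\Omega(1/T)$ on cubes and on spectral balls. It applies to all methods, so it cannot distinguish two schedules of equal length. Tao et al. (2026) separate `signSGD` from `SGD` and give a lower bound for `Muon`.

Our proofs borrow four ideas:

- local smoothing of a shifted maximum (Guzmán and Nemirovski, 2015);
- symmetry as an obstruction for a whole family of algorithms (Ng, 2004; see Lau and Su, 2026, for the symmetries of matrix optimizers);
- a chain whose links alternate between two parties (Arjevani and Shamir, 2015);
- randomly hidden links (Woodworth and Srebro, 2016).

We add links that resist every method of one family, and a nested chain that charges the two smoothness constants separately.

## 3 Algorithm

### 3.1 Notation

We work in $\mathbb R^{m\times n}$, $m\le n$, with the Frobenius inner product. The spectral and entrywise maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, with duals $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_1$. Fix $R>0$ and define two balls, their dual norms and their LMOs:

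$$
\begin{aligned}
B_{\mathsf M}&=\{\|W\|_2\le R\}, & |G|_{\mathsf M}&=R\|G\|_{\rm nuc}, & U_{\mathsf M}(G)&=-R\,\mathrm{msign}(G),\\
B_{\mathsf L}&=\{\|W\|_\infty\le \tfrac{R}{\sqrt n}\}, & |G|_{\mathsf L}&=\tfrac{R}{\sqrt n}\|G\|_1, & U_{\mathsf L}(G)&=-\tfrac{R}{\sqrt n}\,\mathrm{sign}(G).
\end{aligned}
$$

Here $\mathrm{msign}$ uses the compact SVD and $\mathrm{sign}(0)=0$. Both balls have Frobenius radius $R\sqrt m$.

A *schedule* is a word $w=w_1\cdots w_T\in\{\mathsf M,\mathsf L\}^T$, and a *switch* is an index $t$ with $w_t\ne w_{t+1}$. We write $w'\preceq w$ if $w'$ is obtained from $w$ by deleting letters. For a letter $\tau$, the other letter is $\bar\tau$. The symbols $c,C$ denote positive absolute constants.

### 3.2 Methods that follow a schedule

Let $\mathcal G_{\mathsf M}$ be the group of maps $W\mapsto UWV^\top$ with $U,V$ orthogonal. Let $\mathcal G_{\mathsf L}$ be the group of signed permutations of the $mn$ entries.

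A method *follows* $w$ if $W_0=0$ and each $W_t$ is a deterministic function of the history $(W_s,\nabla f(W_s),f(W_s))_{s<t}$ that commutes with $\mathcal G_{w_t}$. The group acts on all matrices of the history at once. The output is $W_T$.

Steps of `Muon`, with the exact matrix sign or with Newton–Schulz, and steps of `Shampoo` are $\mathsf M$-steps. Steps of `Lion`, `Signum` and `AdamW` are $\mathsf L$-steps. Gradient descent and Nesterov's method are of both types. Step sizes, weight decay and momentum are unrestricted, and both types see the full history.

The definition implies the following property:

$$
\text{every element of }\mathcal G_{w_t}\text{ that fixes }W_s\text{ and }\nabla f(W_s)\text{ for all }s<t\text{ also fixes }W_t. \tag{1}
$$

We call any sequence $(w_t,W_t)_{t\le T}$ with $W_0=0$ and property (1) a *run*. Runs include methods that choose their schedule and step sizes adaptively.

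### 3.3 The periodic method

> **Algorithm 1** (periodic method, integers $k,q\ge1$)
>
> 1. Set $W=0$.
> 2. For $j=0,\dots,q-1$: $\;W\leftarrow W+\frac{2}{j+2}\big(U_{\mathsf L}(\nabla f(W))-W\big)$. ▷ Warm start
> 3. For $i=1,\dots,k-1$, with $\gamma=4/(i+15)$:
>    - $W\leftarrow W+4\gamma\,U_{\mathsf M}(\nabla f(W))$. ▷ `Muon` step
>    - Repeat $q$ times: $\;W\leftarrow(1-\frac\gamma q)W+\frac{2\gamma}q\,U_{\mathsf L}(\nabla f(W))$. ▷ Sign steps
> 4. Return $W$.

After the warm start, this is `LionMuon` with period $P=q+1$, no momentum, decaying learning rates, and weight decay on the sign steps only. It follows the schedule $\mathsf L^q(\mathsf M\mathsf L^q)^{k-1}$.

## 4 Convergence analysis

### 4.1 Assumptions

**Assumption 1 (Convexity and smoothness).** The function $f:\mathbb R^{m\times n}\to\mathbb R$ is convex and differentiable, and for all $W,W'$,

$$
\|\nabla f(W)-\nabla f(W')\|_{\rm nuc}\le L_2\|W-W'\|_2,\qquad \|\nabla f(W)-\nabla f(W')\|_1\le L_\infty\|W-W'\|_\infty .
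$$

**Assumption 2 (Location of a minimizer).** The function $f$ attains its global minimum $f_\star$ at some $W^\star\in B_{\mathsf M}+B_{\mathsf L}$.

Let $\mathcal F$ be the class of these functions, for given $L_2,L_\infty>0$. The smoothness constants relative to the two balls are

$$
\Lambda_{\mathsf M}=L_2R^2,\qquad \Lambda_{\mathsf L}=L_\infty R^2/n,\qquad \Lambda_{\min}=\min\{\Lambda_{\mathsf M},\Lambda_{\mathsf L}\}.
$$

For a particular function $F$, we write $\Lambda_\tau(F)$ for its smallest such constant. The *minimax error* of a schedule is

$$
\mathcal E(w)=\inf_{\text{methods following }w}\ \sup_{f\in\mathcal F}\ \big(f(W_T)-f_\star\big).
$$

### 4.2 Convergence bounds

The answer is given by a minimum over integers $k\ge1$ and $p,q\ge0$:

$$
\Phi(w)=\min\Big\{\frac{\Lambda_{\mathsf M}}{1+kp}+\frac{\Lambda_{\mathsf L}}{1+kq}\ :\ \min\{p,q\}\le1,\ \ (\mathsf M^p\mathsf L^q)^k\preceq w\Big\}.
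$$

**Theorem 1 (Minimax error of a schedule).** For every schedule $w$ of length $1\le T\le m/80$,

$$
\frac{c}{\log(T+1)}\min\Big\{\Phi(w),\frac{m\Lambda_{\min}}{T^2}\Big\}\ \le\ \mathcal E(w)\ \le\ C\min\Big\{\Phi(w),\frac{m\Lambda_{\mathsf M}}{T^2}\Big\}.
$$

If $\Lambda_{\mathsf L}\ge\Lambda_{\mathsf M}$, the two sides match up to the logarithm over the whole range. For any ratio of the constants, they match once $m\ge T^2\Phi(w)/\Lambda_{\min}$. The theorem rests on the next two results.

**Theorem 2 (Convergence of the periodic method).** For every $f\in\mathcal F$, the output of Algorithm 1 satisfies

$$
f(W)-f_\star\le 816\Big(\frac{\Lambda_{\mathsf M}}{k}+\frac{\Lambda_{\mathsf L}}{kq}\Big).
$$

**Theorem 3 (One hard function for all runs).** Let $1\le T\le m/80$, and let integers $k\ge1$ and $p,q\ge0$ satisfy $1\le k\max\{p,q\}\le4T$. There is a convex function $F$ that satisfies Assumption 2, with

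$$
\Lambda_{\mathsf M}(F)\le C\Big(kp+\frac{T^2}{m}\Big)\log(T+1),\qquad \Lambda_{\mathsf L}(F)\le C\Big(kq+\frac{T^2}{m}\Big)\log(T+1), \tag{2}
$$

such that every run of length $T$ on $F$ with $(\mathsf M^p\mathsf L^q)^k\not\preceq w$ has $F(W_T)-F_\star\ge\frac12$.

**Corollary 1 (Switches against steps).** Let $\Lambda_{\mathsf M}=\Lambda_{\mathsf L}=\Lambda$. If $w$ has length $1\le T\le m/80$ and $S$ switches, then

$$
\frac{c\Lambda}{\log(T+1)}\min\Big\{\frac1{S+1},\frac m{T^2}\Big\}\le\mathcal E(w)\le C\Lambda\min\Big\{\frac1{S+1},\frac m{T^2}\Big\}.
$$

**Corollary 2 (The periodic word is unavoidable).** Let $\Lambda_{\mathsf L}\ge\Lambda_{\mathsf M}$, $q=\lfloor\Lambda_{\mathsf L}/\Lambda_{\mathsf M}\rfloor$, $k\ge1$ and $k(q+1)\le T\le\min\{m/80,\sqrt{km}\}$.

- If $(\mathsf M\mathsf L^q)^k\preceq w$, then $\mathcal E(w)\le C\Lambda_{\mathsf M}/k$.
- There is a single $f\in\mathcal F$ on which every run of length $T$ with $(\mathsf M\mathsf L^q)^k\not\preceq w$ has error at least $c\Lambda_{\mathsf M}/(k\log(T+1))$.

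Property (1) fails under random initialization or gradient noise, so we also treat a model with no symmetry. Call a method *$\rho$-bounded for $w$* if $W_0\in\rho(B_{\mathsf M}+B_{\mathsf L})$ and

$$
W_t=\theta_tW_{t-1}+D_t,\qquad |\theta_t|\le1,\qquad D_t\in\rho B_{w_t}.
$$

Here $W_0$, $\theta_t$ and $D_t$ are arbitrary measurable functions of a random seed and of the earlier function values and gradients. This covers the steps of `LionMuon` with any momentum and bounded learning rates. The seed can supply the initialization and any additive gradient noise whose law does not depend on $f$.

**Theorem 4 (Randomized methods with bounded steps).** Let $w$ have length $T\ge1$, let $\rho\ge1$, and let $m\ge C\rho^2T^5\log(T+1)$. For every $\rho$-bounded method for $w$, there is $f\in\mathcal F$ with

$$
\mathbb E f(W_T)-f_\star\ge\frac{c}{\log(T+1)}\min\Big\{\Phi(w),\frac{m\Lambda_{\min}}{T^2}\Big\}.
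$$

Conversely, a $1$-bounded method for $w$ has error at most $C\Phi(w)$ on all of $\mathcal F$.

Appendix A proves Theorems 1–3 and the corollaries. Appendix B proves Theorem 4.

### 4.3 Discussion

**Choice of the order.** Take $\Lambda_{\mathsf M}=\Lambda_{\mathsf L}=\Lambda$ and an even $T\le\min\{\sqrt m,m/80\}$. The schedules $(\mathsf M\mathsf L)^{T/2}$ and $\mathsf M^{T/2}\mathsf L^{T/2}$ cost the same. The first has minimax error $O(\Lambda/T)$. The second has minimax error $\Omega(\Lambda/\log T)$, within a logarithm of taking no step at all. No bound that only counts the steps of each type can therefore be tight.

Exact periodicity is not needed. Suppose each letter is $\mathsf M$ independently with probability $1/P$, where $P\ge2$. Matching one copy of $\mathsf M\mathsf L^{P-1}$ then takes $2P$ letters on average. This agrees with the random-period ablation of Bolatov et al. (2026).

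**Choice of the period.** When $L_\infty\ge nL_2$, Corollary 2 selects

$$
P^\star=1+\lfloor L_\infty/(nL_2)\rfloor .
$$

A schedule costs at least as much as any of its subsequences. In the range of the corollary, this period is therefore optimal up to a logarithmic factor, whatever prices are assigned to the two step types. Bolatov et al. measure $L_\infty/L_2$ between about $900$ and $1100$, on layers with $n$ between $768$ and $3072$. This places their models near the balanced case and suggests a short period, as they observe. It is only an order-of-magnitude check.

**Choice of the radii.** One period of their algorithm has step budget $0.2\sqrt n\,\eta_M$ in the spectral norm and $(P-1)\eta_L$ in the maximum norm. Their tuned values $\eta_M/\eta_L=10,30,100$ at $P=2,5,20$ give budget ratios of about $2\sqrt n$, $1.5\sqrt n$ and $1.05\sqrt n$. Our ratio $\sqrt n$ matches these up to a factor of two. Changing either radius by a constant factor affects only the constants in Theorem 1, since the classes are nested.

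## 5 Conclusion

In high dimension, the minimax error of a spectral–sign schedule is set by the periodic words it contains. Frequent alternation is necessary for the optimal rate, and a variant of `LionMuon` attains that rate.

These are worst-case statements about convex objectives and horizons $T\le m/80$, which are much shorter than a full training run. Three points remain open: the logarithmic factor, the exact dependence on $m$ when $\Lambda_{\mathsf L}\ll\Lambda_{\mathsf M}$, and a nonconvex analogue.

## Appendix A. Missing proofs

We rescale so that $R=1$. We write $p_{\mathsf M}=p$ and $p_{\mathsf L}=q$.

### A.1 Building-block lemmas

**Lemma 1 (Smoothness in two norms).** Let $f$ satisfy Assumption 1. For all $W,W'$ and all $D\in aB_{\mathsf M}+a'B_{\mathsf L}$,

$$
f(W+D)\le f(W)+\langle\nabla f(W),D\rangle+a^2\Lambda_{\mathsf M}+a'^2\Lambda_{\mathsf L}, \tag{3}
$$

$$
\frac{|\nabla f(W')-\nabla f(W)|_{\mathsf M}^2}{2\Lambda_{\mathsf M}}\le f(W')-f(W)-\langle\nabla f(W),W'-W\rangle. \tag{4}
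$$

Inequality (4) also holds with $\mathsf L$ in place of $\mathsf M$.

*Proof.* Write $D=D_1+D_2$ with $D_1\in aB_{\mathsf M}$ and $D_2\in a'B_{\mathsf L}$. Convexity gives $f(W+D)\le\frac12f(W+2D_1)+\frac12f(W+2D_2)$. Bounding each term by smoothness in its own norm gives (3).

Inequality (4) is the standard co-coercivity bound. The function $f-\langle\nabla f(W),\cdot\rangle$ is minimized at $W$, and one steepest descent step from $W'$ lowers it by at least the left side. ∎

For $x\in\mathbb R^J$ and $\mu>0$, define a smoothed maximum that favors early coordinates:

$$
\mathrm{smax}_\mu(x)=\max_{\pi\ge0,\ \sum_j\pi_j=1}\ \sum_{j=1}^J\Big[\pi_j\big(x_j-2(j-1)\mu\big)-\mu\,\omega(\pi_j)\Big],\qquad \omega(y)=\int_0^y\frac{\log(1+Js)}{\log(1+J)}\,ds .
$$

We call the maximizer $\pi(x)$ the vector of *weights*.

**Lemma 2 (Smoothed maximum).**

(a) $\max_jx_j-(2J-1)\mu\le\mathrm{smax}_\mu(x)\le\max_jx_j$, and $\nabla\mathrm{smax}_\mu(x)=\pi(x)$.

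(b) If $x_j\le x_i+\mu$ for some $i<j$, then $\pi_j(x)=0$.

(c) Let $h_1,\dots,h_J$ be convex, with $|\nabla h_j|_\tau\le\lambda$ and $\Lambda_\tau(h_j)\le\beta$. Then $h=\mathrm{smax}_\mu(h_1,\dots,h_J)$ is convex, $|\nabla h|_\tau\le\lambda$, and $\Lambda_\tau(h)\le\beta+2\lambda^2\log(1+J)/\mu$.

*Proof.* On $[0,1]$ we have $0\le\omega'\le1$, so $0\le\sum_j\omega(\pi_j)\le1$. This gives the bounds in (a). Since $\sum_j(\pi_j+1/J)=2$, the Cauchy–Schwarz inequality gives

$$
\sum_j\omega''(\pi_j)y_j^2=\frac1{\log(1+J)}\sum_j\frac{y_j^2}{\pi_j+1/J}\ge\frac{\|y\|_1^2}{2\log(1+J)} .
$$

So the maximized function is strongly concave in $\ell_1$. Its maximizer is unique and equals the gradient of $\mathrm{smax}_\mu$. Adding the optimality conditions at $x$ and $x'$ gives

$$
\|\pi(x)-\pi(x')\|_1\le\frac{2\log(1+J)}{\mu}\|x-x'\|_\infty. \tag{5}
$$

For (b), suppose $\pi_j>0$ and $i<j$. Moving weight from $j$ to $i$ cannot increase the maximized function, so

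$$
x_j\ge x_i+2(j-i)\mu+\mu\big(\omega'(\pi_j)-\omega'(\pi_i)\big)>x_i+\mu .
$$

For (c), $\mathrm{smax}_\mu$ is convex and nondecreasing in each coordinate, so $h$ is convex. Its gradient is $\sum_j\pi_j\nabla h_j$. A displacement in $aB_\tau$ changes each $\nabla h_j$ by at most $a\beta$ in $|\cdot|_\tau$ and each $h_j$ by at most $a\lambda$. Together with (5), this gives the bound on $\Lambda_\tau(h)$. ∎

**The chain.** Fix $T,k,p,q$ as in Theorem 3. Take $K=4k(p+q)\le32T$ convex differentiable functions $g_1,\dots,g_K$, called *gates*, and give them types that spell the word $(\mathsf M^{2p}\mathsf L^{2q})^{2k}$. Each of the $2k$ *periods* consists of a *block* of $2p$ gates of type $\mathsf M$, followed by a block of $2q$ gates of type $\mathsf L$. Empty blocks are omitted. For the types that occur, set

$$
\mu=\frac1{20k},\qquad \mu_\tau=\frac{\mu}{4p_\tau}=\frac1{80kp_\tau}.
$$

If the $l$-th block has type $\tau$, let $h_l$ be $\mathrm{smax}_{\mu_\tau}$ of its gates, taken in order. Define

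$$
F=\mathrm{smax}_\mu(-1,h_1,h_2,\dots). \tag{6}
$$

The outer maximum has at most $5k$ arguments. Every smoothed maximum below has at most $20T$ arguments, and we set $\ell=\log(20T+1)$.

**Lemma 3 (Chain of gates).**

(a) Suppose that each gate $g$, of type $\tau$, satisfies $|\nabla g|_\tau\le4$, $|\nabla g|_{\bar\tau}\le4/\sqrt b$ and $\Lambda_{\mathsf M}(g),\Lambda_{\mathsf L}(g)\le\beta$. Then for both letters $\sigma$,
$$\Lambda_\sigma(F)\le\beta+3200\,\ell\,(kp_\sigma+4T/b).$$

(b) If $g_i(W^\star)\le-1$ for all $i$, then $W^\star$ minimizes $F$ and $F_\star\le-1$.

(c) Let gate $i$ have type $\tau$, and let $\delta,\delta'\ge0$ satisfy $\delta+\delta'\le\mu_\tau$. Suppose that $g_i(W)\ge-\delta$ and that $g_{i'}(W)\le\delta'$ for all $i'>i$. Then $F(W)\ge-\frac12$, and $\nabla F(W)$ is a linear combination of $\nabla g_1(W),\dots,\nabla g_i(W)$. Replacing all later gates by zero changes neither $F(W)$ nor $\nabla F(W)$.

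*Proof.* (a) Let $\lambda_\tau$ be the assumed bound on $|\nabla g|_\sigma$ for gates of type $\tau$. By Lemma 2(c), a block of type $\tau$ has constant at most $\beta+160\ell kp_\tau\lambda_\tau^2$. The outer maximum adds at most $40\ell k\max\lambda_\tau^2$, taken over the types with $p_\tau\ge1$. The total is at most $\beta+200\ell\max_\tau kp_\tau\lambda_\tau^2$. Now use $\lambda_\sigma^2=16$, $\lambda_{\bar\sigma}^2=16/b$ and $kp_{\bar\sigma}\le4T$.

(b) Every block has value at most $-1$. By Lemma 2(b), all the outer weight lies on the constant first argument, so $\nabla F(W^\star)=0$. Since $F$ is convex, $W^\star$ is a minimizer. Lemma 2(a) gives $F_\star\le-1$.

(c) By Lemma 2(b), the later gates in the block of $i$ have weight zero. By Lemma 2(a), this block has value at least

$$
-\delta-(4p_\tau-1)\mu_\tau\ge\delta'-\mu .
$$

Later blocks have value at most $\delta'$, so they have weight zero too. Moreover, $F(W)\ge-\mu-(10k-1)\mu=-\frac12$.

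The same weights vanish when the later gates are replaced by zero. Both the maximum in the block of $i$ and the outer maximum are then attained on faces of the simplex on which the maximized function has not changed. Their values and weights are therefore unchanged. ∎

### A.2 Proof of Theorem 2

Let $\bar\Lambda=\Lambda_{\mathsf M}+\Lambda_{\mathsf L}/q$. Let $X_1$ be the point after the warm start and $X_{i+1}$ the point after round $i$. Set $\Delta_i=f(X_i)-f_\star$.

**Step 1: Warm start.** Line 2 is the Frank–Wolfe method on $B_{\mathsf L}$. After $q\ge1$ steps on a convex $L$-smooth function over a set of diameter $D$, its error is at most $2LD^2/(q+2)$ (Jaggi, 2013, Theorem 1). Inequality (3) at $W^\star$ gives $\min_{B_{\mathsf L}}f\le f_\star+\Lambda_{\mathsf M}$. Hence

$$
\Delta_1\le\Lambda_{\mathsf M}+\frac{8\Lambda_{\mathsf L}}{q+2}\le8\bar\Lambda. \tag{7}
$$

**Step 2: Size of the iterates.** Consider a round with parameter $\gamma\le\frac14$ that starts at $X\in4B_{\mathsf M}+2B_{\mathsf L}$. Let $Y_0$ be the point after the `Muon` step, and let $Y_1,\dots,Y_q$ be the points after the sign steps. Then

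$$
Y_j\in(1-\gamma/q)^j(4+4\gamma)B_{\mathsf M}+2B_{\mathsf L}\subseteq5B_{\mathsf M}+2B_{\mathsf L}.
$$

Since $(1-\gamma/q)^q(1+\gamma)\le1$, the next round again starts in $4B_{\mathsf M}+2B_{\mathsf L}$. It also follows that

$$
Y_{j+1}-Y_j\in\tfrac\gamma q(5B_{\mathsf M}+4B_{\mathsf L}),\qquad Y_j-X\in\gamma(9B_{\mathsf M}+4B_{\mathsf L}). \tag{8}
$$

**Step 3: Descent of each step.** Put $G=\nabla f(X)$, $G_j=\nabla f(Y_j)$, $\Delta=f(X)-f_\star$ and $d_j=f(Y_j)-f(X)$. Spectral smoothness gives

$$
d_0\le-4\gamma|G|_{\mathsf M}+8\gamma^2\Lambda_{\mathsf M}. \tag{9}
$$

By convexity and Assumption 2,

$$
\langle G_j,Y_j\rangle\ge\Delta+d_j+\langle G_j,W^\star\rangle\ge\Delta+d_j-|G_j|_{\mathsf M}-|G_j|_{\mathsf L}.
$$

Also $\langle G_j,Y_{j+1}-Y_j\rangle=-\frac\gamma q\big(\langle G_j,Y_j\rangle+2|G_j|_{\mathsf L}\big)$. With (3) and (8), we get

$$
d_{j+1}\le d_j+\frac\gamma q\big(|G_j|_{\mathsf M}-|G_j|_{\mathsf L}-\Delta-d_j\big)+\frac{25\gamma^2}{q}\bar\Lambda. \tag{10}
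$$

**Step 4: The stale spectral gradient.** Let $x=|G_j-G|_{\mathsf M}$. By (4) and (8),

$$
\frac{x^2}{2\Lambda_{\mathsf M}}\le-d_j+\langle G_j,Y_j-X\rangle\le-d_j+9\gamma\big(|G_j|_{\mathsf M}+|G_j|_{\mathsf L}\big).
$$

Insert this into $|G_j|_{\mathsf M}\le|G|_{\mathsf M}+x\le|G|_{\mathsf M}+\frac{x^2}{36\gamma\Lambda_{\mathsf M}}+9\gamma\Lambda_{\mathsf M}$ and rearrange:

$$
|G_j|_{\mathsf M}-|G_j|_{\mathsf L}\le2|G|_{\mathsf M}-\frac{d_j}{9\gamma}+18\gamma\Lambda_{\mathsf M}.
$$

With $\nu=(\gamma+\frac19)/q\le\frac1{2q}$, inequality (10) becomes

$$
d_{j+1}\le(1-\nu)d_j+\frac\gamma q\big(2|G|_{\mathsf M}-\Delta\big)+\frac{43\gamma^2}{q}\bar\Lambda .
$$

**Step 5: Unrolling.** For $0\le j\le q$ we have $\frac12\le(1-\nu)^j\le1$. Using (9),

$$
d_q\le-2\gamma|G|_{\mathsf M}+8\gamma^2\Lambda_{\mathsf M}+2\gamma|G|_{\mathsf M}-\tfrac\gamma2\Delta+43\gamma^2\bar\Lambda\le-\tfrac\gamma2\Delta+51\gamma^2\bar\Lambda .
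$$

With $s=i+15$ and $\gamma=4/s$, this reads $\Delta_{i+1}\le(1-2/s)\Delta_i+816\bar\Lambda/s^2$. If $\Delta_i\le816\bar\Lambda/s$, then

$$
\Delta_{i+1}\le816\bar\Lambda\,\frac{s-1}{s^2}\le\frac{816\bar\Lambda}{s+1}.
$$

The base case follows from (7), so $\Delta_k\le816\bar\Lambda/(k+15)$. ∎

The proof treats the two balls alike, so it remains valid with $\mathsf M$ and $\mathsf L$ exchanged.

### A.3 Proof of Theorem 3

Each gate will contain a useful direction $Q$ and decoy directions $Z_1,\dots,Z_r$. A step of the wrong type cannot move along $Q$ without moving equally along every decoy that it has not yet seen. Each gradient exposes at most one new decoy.

Set $b=\lfloor m/(80T)\rfloor\ge1$. For each type that occurs, set $r_\tau=\lceil T/(kp_\tau)\rceil$. Then

$$
T\le kp_\tau r_\tau\le5T,\qquad T/b\le160\,T^2/m. \tag{11}
$$

**Step 1: The gates.** For a gate of type $\tau$, put $r=r_\tau$ and $N=rb$. Give the gate its own set $I$ of $N$ *main* rows and its own $r$ *auxiliary* rows. Let $e'_1,\dots,e'_r\in\mathbb R^m$ be the unit vectors of the auxiliary rows. All gates together use at most $\sum_\tau4kp_\tau\cdot2r_\tau b\le80Tb\le m$ rows.

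Let $v=\mathbf 1/\sqrt n\in\mathbb R^n$, let $\mathbf 1_{[b]}\in\mathbb R^n$ indicate the first $b$ columns, and let $E_{ll}$ be the matrix unit at $(l,l)$. Define

$$
\begin{aligned}
\text{type }\mathsf M:&\qquad Q=\tfrac1N\textstyle\sum_{l\in I}E_{ll}, & Z_j&=\tfrac1b\,e'_j\mathbf 1_{[b]}^\top,\\
\text{type }\mathsf L:&\qquad Q=\tfrac1N\mathbf 1_Iv^\top, & Z_j&=\tfrac1{\sqrt b}\,e'_jv^\top .
\end{aligned}
$$

Their norms are as follows.

| Type | $\lvert Q\rvert_{\mathsf M}$ | $\lvert Q\rvert_{\mathsf L}$ | $\lvert Z_j\rvert_{\mathsf M}$ | $\lvert Z_j\rvert_{\mathsf L}$ |
|---|---|---|---|---|
| $\mathsf M$ | $1$ | $n^{-1/2}$ | $b^{-1/2}$ | $n^{-1/2}$ |
| $\mathsf L$ | $N^{-1/2}$ | $1$ | $b^{-1/2}$ | $b^{-1/2}$ |

Since $b\le\min\{n,N\}$, every entry other than $|Q|_\tau=1$ is at most $b^{-1/2}$. The gate is

$$
g(W)=\mathrm{smax}_{\mu_\tau/(2r)}\big(2\langle Z_1,W\rangle,\dots,2\langle Z_r,W\rangle\big)-\langle A,W\rangle,\qquad A=Q+\frac1r\sum_{j=1}^rZ_j .
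$$

It depends only on its own rows, and $g(W)\le0$ if $W$ vanishes on them. Let $F$ be the chain (6) of these gates.

**Step 2: Smoothness and minimizer.** The gradient $\nabla g=2\sum_j\pi_jZ_j-A$ satisfies $|\nabla g|_\tau\le4$ and $|\nabla g|_{\bar\tau}\le4/\sqrt b$. By Lemma 2(c) and (11), both smoothness constants of $g$ are at most

$$
\frac{16\ell r}{\mu_\tau b}=\frac{1280\,\ell\, kp_\tau r}{b}\le\frac{6400\,\ell\, T}{b}.
$$

Lemma 3(a) and (11) now give (2).

Let $W^\star$ be the sum of the matrices $NQ$ over all gates. The $\mathsf M$-gates contribute a diagonal matrix with entries in $\{0,1\}$, which lies in $B_{\mathsf M}$. The $\mathsf L$-gates contribute a matrix with entries in $\{0,n^{-1/2}\}$, which lies in $B_{\mathsf L}$. Every gate has $\langle Q,W^\star\rangle=1$ and $\langle Z_j,W^\star\rangle=0$, so $g(W^\star)\le-1$. By Lemma 3(b), Assumption 2 holds and $F_\star\le-1$.

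**Step 3: Symmetries of a gate.** For a gate of type $\tau$, we construct subgroups $\Gamma_0\supseteq\dots\supseteq\Gamma_{r-1}$ of the *other* group $\mathcal G_{\bar\tau}$ with two properties:

(i) $\Gamma_s$ fixes $A,Z_1,\dots,Z_s$ and every matrix that vanishes on the rows of the gate.

(ii) If $\Gamma_s$ fixes $W$, then $\langle Z_j,W\rangle=\langle Q,W\rangle$ for all $j>s$.

*Type $\mathsf M$.* Let $\Gamma_s\subseteq\mathcal G_{\mathsf L}$ consist of all permutations of the positions in $\mathrm{supp}\,Q\cup\bigcup_{j>s}\mathrm{supp}\,Z_j$. On these positions $A$ equals $1/N$ and $Z_1,\dots,Z_s$ vanish, which gives (i). A fixed $W$ is constant on these positions. The inner products in (ii) are averages of $W$ over subsets of them, so they agree.

*Type $\mathsf L$.* Here $A=uv^\top$, with $u=\frac1N\mathbf 1_I+\frac1{r\sqrt b}\sum_je'_j$. Let $\Gamma_s\subseteq\mathcal G_{\mathsf M}$ consist of left multiplications by the orthogonal matrices that fix $u,e'_1,\dots,e'_s$ and the unit vectors of all rows outside the gate. This gives (i).

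One of these matrices is $-1$ on the orthogonal complement of $\mathrm{span}(u,e'_1,\dots,e'_s)$ within the rows of the gate. So if $W$ is fixed, the restriction of $Wv$ to these rows lies in that span. Let $a$ be its coefficient on $u$. Then $\langle Q,W\rangle=a/N$, and for $j>s$ we have $\langle Z_j,W\rangle=a/(rb)=a/N$. This gives (ii).

Now suppose $\Gamma_s$ fixes $W$, and put $z_j=\langle Z_j,W\rangle$. By (ii), $\langle A,W\rangle=z_r+\frac1r\sum_jz_j\le2\max_jz_j$ and $z_{s+1}=\dots=z_r$. Lemma 2(a) and (b) therefore give

$$
g(W)\ge-\mu_\tau,\qquad \nabla g(W)\in\mathrm{span}(A,Z_1,\dots,Z_{s+1}). \tag{12}
$$

**Step 4: Progress of a run.** We assign to each time $t$ a state $(i,s)$ with the following invariant:

> The iterates $W_0,\dots,W_t$ and the gradients at $W_0,\dots,W_{t-1}$ vanish on the rows of all gates after $i$, and they are fixed by the group $\Gamma_s$ of gate $i$.

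At time $0$ the state is $(1,0)$. Suppose the state at time $t$ is $(i,s)$, and let gate $i$ have type $\tau$. By (12), Lemma 3(c) applies with $\delta=\mu_\tau$ and $\delta'=0$. Hence

$$
F(W_t)-F_\star\ge\tfrac12, \tag{13}
$$

and $\nabla F(W_t)$ vanishes on the rows of the later gates. Its restriction to the rows of gate $i$ lies in $\mathrm{span}(A,Z_1,\dots,Z_{s+1})$.

Negating the rows of the later gates is an element of both groups, and it fixes the whole history. By (1), $W_{t+1}$ vanishes on those rows. There are three cases.

- If $w_{t+1}=\tau$, we move to $(i+1,0)$ and call gate $i$ *matched*.
- If $w_{t+1}=\bar\tau$ and $s=r_\tau-1$, we move to $(i+1,0)$ and call gate $i$ *forced*. It has consumed $r_\tau$ steps.
- If $w_{t+1}=\bar\tau$ and $s<r_\tau-1$, we move to $(i,s+1)$.

In the first two cases the invariant holds by property (i) of gate $i+1$, if that gate exists. In the third case, $\Gamma_{s+1}\subseteq\mathcal G_{w_{t+1}}$ fixes the whole history, including $\nabla F(W_t)$. By (1) it fixes $W_{t+1}$, so the invariant holds again.

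**Step 5: Counting.** Suppose $F(W_T)-F_\star<\frac12$. By (13), all $K$ gates have been matched or forced within $T$ steps.

Call a period *bad* if, for some type $\tau$, more than $p_\tau$ of its $2p_\tau$ gates of that type were forced. By (11), a bad period consumes more than $p_\tau r_\tau\ge T/k$ steps. So fewer than $k$ of the $2k$ periods are bad.

Each remaining period has at least $p$ matched $\mathsf M$-gates followed by at least $q$ matched $\mathsf L$-gates. The steps that matched them occur at distinct times and in this order. Hence $(\mathsf M^p\mathsf L^q)^k\preceq w$. ∎

### A.4 Proof of Theorem 1

**Step 1: Upper bound.** The idle step $W_t=W_{t-1}$ is of both types. So a method that follows a subsequence of $w$ can be padded to follow $w$. Take $k,p,q$ that attain $\Phi(w)$.

- If $p=q=0$, output $0$. By (3) at $W^\star$, the error is at most $\Lambda_{\mathsf M}+\Lambda_{\mathsf L}$.
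- If $p=0<q$, run the warm start for $kq$ steps and use (7). The case $q=0<p$ is symmetric.
- If $p=1\le q$, use Theorem 2.
- If $q=1\le p$, use Theorem 2 with the letters exchanged. Its schedule is $\mathsf M^p(\mathsf L\mathsf M^p)^{k-1}\preceq(\mathsf M^p\mathsf L)^k$.

In every case the error is at most $C\Phi(w)$.

Next, $f$ is $L_2$-smooth in the Frobenius norm, and $\|W^\star\|_F\le2\sqrt m$. After $T$ gradients, Nesterov's accelerated method has error at most $2L_2\|W^\star\|_F^2/(T+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). This is at most $8m\Lambda_{\mathsf M}/T^2$. Its query points and output are fixed linear combinations of earlier gradients, so it follows every schedule.

**Step 2: Lower bound.** Let $E=\min\{\Phi(w),m\Lambda_{\min}/T^2\}$, and set

$$
a_\tau=\min\{\lfloor2\Lambda_\tau/E\rfloor,\,2T\},\qquad k=\max\{1,\min_\tau a_\tau\},\qquad p_\tau=\lceil a_\tau/k\rceil .
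$$

Since $E\le\Lambda_{\mathsf M}+\Lambda_{\mathsf L}$, some $a_\tau$ is positive. Also $\min\{p,q\}\le1$ and $a_\tau\le kp_\tau\le2a_\tau\le4T$. So Theorem 3 applies.

We claim that $(\mathsf M^p\mathsf L^q)^k\not\preceq w$. If some $a_\tau$ equals $2T$, this word is longer than $w$. Otherwise $1+kp_\tau>2\Lambda_\tau/E$ for both letters, and containment would give $\Phi(w)<E$, a contradiction.

Finally, $kp_\tau+T^2/m\le5\Lambda_\tau/E$. With $C$ from (2), the function

$$
f=\frac{E}{5C\log(T+1)}\,F \tag{14}
$$

belongs to $\mathcal F$. Positive scaling of the objective does not affect (1). So every method that follows $w$ has error at least $E/(10C\log(T+1))$ on $f$. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* Every word admissible in $\Phi(w)$ has $k\min\{p,q\}\le S$, so $\Phi(w)\ge\Lambda/(S+1)$. Conversely, $(\mathsf M\mathsf L)^{\lfloor S/2\rfloor}\preceq w$, so $\Phi(w)\le4\Lambda/(S+1)$. Now apply Theorem 1. ∎

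*Corollary 2.* The first claim follows from Theorem 2, since $\Lambda_{\mathsf L}/q\le2\Lambda_{\mathsf M}$. For the second, take $F$ from Theorem 3 with $p=1$. Since $T^2/m\le k$ and $q\Lambda_{\mathsf M}\le\Lambda_{\mathsf L}$, the function $\Lambda_{\mathsf M}F/(2Ck\log(T+1))$ belongs to $\mathcal F$ and gives the stated error. ∎

## Appendix B. Randomized methods with bounded steps

We prove Theorem 4. The methods that attain $C\Phi(w)$ in Appendix A.4 are $1$-bounded, which gives the upper bound. For the lower bound, take $E,k,p,q$ as in Appendix A.4, so that $(\mathsf M^p\mathsf L^q)^k\not\preceq w$.

**Step 1: Gates with hidden signs.** Define $Q_i$ for gate $i$ as in Appendix A.3, now with $r=1$ and $N=b$. Let $\Xi$ be an $m\times m$ diagonal matrix of independent uniform signs, independent of the seed. Set

$$
g_i(W)=-\langle\Xi Q_i,W\rangle,
$$

and let $F$ be the chain (6). Row signs change none of the norms. Lemma 3(a) with $\beta=0$ gives (2). Lemma 3(b) with $W^\star=b\,\Xi\sum_iQ_i$ gives Assumption 2 and $F_\star\le-1$.

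**Step 2: A truncated run.** Set $i_{-1}=0$ and $i_0=1$. For $t\ge1$, set $i_t=i_{t-1}+1$ if $w_t$ is the type of gate $i_{t-1}$, and $i_t=i_{t-1}$ otherwise. Since $w$ does not contain the word of gate types, $i_T\le K$.

Let $F_t$ be the chain in which all gates after $i_t$ are replaced by zero. Run the method with the same seed, but answer its query at time $t$ with $F_t$. Call the resulting iterates $\tilde W_t$. Then $\tilde W_t$ depends only on the seed and on the signs of the gates up to $i_{t-1}$. It lies in $2\rho T(B_{\mathsf M}+B_{\mathsf L})$.

**Step 3: Concentration.** Let $\zeta=1/(960T)$, so that $3\zeta\le\mu_\tau$ for each type that occurs. Each of the $b$ nonzero rows of $Q_i$, viewed as a matrix, has both dual norms at most $1/b$. For $i>i_{t-1}$, conditionally on $\tilde W_t$, the value $g_i(\tilde W_t)$ is therefore a sum of $b$ independent signs with coefficients of size at most $4\rho T/b$. Hoeffding's inequality gives

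$$
\Pr\big(|g_i(\tilde W_t)|>\zeta\big)\le2\exp\Big(-\frac{b\zeta^2}{32\rho^2T^2}\Big).
$$

There are at most $32T(T+1)$ such pairs $(i,t)$. Recall that $b=\lfloor m/(80T)\rfloor$. If the constant in $m\ge C\rho^2T^5\log(T+1)$ is large enough, then $\rho T/\sqrt b\le\zeta$, and with probability at least $\frac12$,

$$
|g_i(\tilde W_t)|\le\zeta\qquad\text{for all }0\le t\le T\text{ and all }i>i_{t-1}. \tag{15}
$$

**Step 4: The two runs agree.** Assume (15) and fix $t$. Let $s$ be the first time with $i_s=i_t$. Then $i_t>i_{s-1}$, so $|g_{i_t}(\tilde W_s)|\le\zeta$.

Each of the steps $s+1,\dots,t$ has the type opposite to that of gate $i_t$. By the table of norms, each raises $|g_{i_t}|$ by at most $\rho/\sqrt b$. Hence $g_{i_t}(\tilde W_t)\ge-2\zeta$, while all later gates have value at most $\zeta$.

By Lemma 3(c), $F$ and $F_t$ have the same value and gradient at $\tilde W_t$, and $F(\tilde W_t)\ge-\frac12$. By induction on $t$, the true iterates on $F$ equal $\tilde W_t$. Therefore $\mathbb E[F(W_T)-F_\star]\ge\frac14$, where the expectation is over the seed and the signs.

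The scaling factor in (14) does not depend on $\Xi$, so a $\rho$-bounded method applied to the scaled function is also a $\rho$-bounded method applied to $F$. Fix a value of $\Xi$ for which the expectation over the seed is at least $\frac14$. The corresponding function (14) belongs to $\mathcal F$ and gives the bound. ∎
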